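# A SHORT CONVERGENCE PROOF FOR A DAI-LIAO-LIKE PROJECTION METHOD FOR CONTINUOUS MONOTONE EQUATIONS WITH CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muhammad, Tammer, Awwal and Elster proved that their three-term Dai-Liao-like projection method converges for a monotone Lipschitzian equation that has a solution in a given closed convex subset of $\mathbb{R}^n$. In this paper, a short and direct proof of their theorem is given. It rests on two observations: the search direction automatically satisfies a uniform angle condition, and the residual at the trial point cancels from the line search inequality. No upper bound on the directions, the trial points or the trial residuals is therefore needed. The proof covers all admissible parameters, and it remains valid when Lipschitz continuity is weakened to continuity.

**Keywords.** Angle condition; Derivative-free method; Global convergence; Nonlinear monotone equations; Projection method.

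## 1. INTRODUCTION

Derivative-free projection methods are a standard tool for the problem

$$\text{find } x\in\Psi \text{ such that } F(x)=0, \tag{1.1}$$

where $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuous and monotone, and $\Psi\subseteq\mathbb{R}^n$ is nonempty, closed and convex. From an iterate $x_k$, such a method backtracks along a direction $d_k$ to a trial point $w_k=x_k+\alpha_kd_k$. It then projects $x_k$ onto the hyperplane through $w_k$ with normal $F(w_k)$, and projects the result onto $\Psi$.

The hyperplane step is due to Solodov and Svaiter [1], and Wang, Wang and Xu [2] adapted it to convex constraints. Muhammad, Tammer, Awwal and Elster [3] combined it with a three-term direction based on the parameter of Dai and Liao [4], and with the line search of Awwal et al. [5]. They called the resulting method TDLP. Their main result [3, Theorem 2.1] states that if $F$ is monotone and Lipschitzian and (1.1) is solvable, then $\liminf_{k\to\infty}\|F(x_k)\|=0$ and $\{x_k\}$ converges to a solution.

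General frameworks for such methods were developed by Gonçalves and Menezes [6] and by Ou and Li [7]. The simplest earlier route to the theorem that we know is the compactness argument written out, for example, by Jin, Wang and Deng [8, Lemma 4.2 and Theorem 4.1] for a slightly different line search. It starts from the two conditions

$$\langle F(x_k),d_k\rangle\le -c_1\|F(x_k)\|^2,\qquad \|d_k\|\le c_2\|F(x_k)\|,\qquad c_1,c_2>0. \tag{1.2}$$

For TDLP, the second condition is obtained from the Lipschitz constant. As in [3], one then bounds $\{d_k\}$, $\{w_k\}$ and $\{F(w_k)\}$, and argues by contradiction. Recently, Hamiss, Alshahrani and Syed [9] gave brief convergence arguments for related methods, and these also use bounded directions. Kimiaei, Shabani and Breuß [10] worked with an angle condition for Lipschitzian $F$. They enforce it by modifying the direction, which they then rescale so that (1.2) holds.

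In this paper, we prove the theorem of [3] without this chain of bounds. We show that the unmodified TDLP direction satisfies an angle condition whose constant does not depend on $F$. We also estimate $\|x_k-w_k\|$ without bounding $\|F(w_k)\|$. The theorem then follows by passing to the limit in one inequality, for any continuous monotone $F$ such that (1.1) is solvable. The only result quoted is the nonexpansiveness of the projection. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $g_k:=F(x_k)$.

Section 2 contains the method and the complete proof. Section 3 compares the proof with the earlier ones, and Section 4 concludes.

## 2. THE TDLP METHOD AND ITS GLOBAL CONVERGENCE

We first fix the hypotheses and recall the method.

**Definition 2.1.** We call $F$ monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb{R}^n$.

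**Assumption 2.1.** The function $F$ is continuous and monotone, and problem (1.1) has a solution.

Fix $c,r,t>0$. For $k\ge1$ with $x_k\ne x_{k-1}$, we suppress the index and write

$$s:=x_k-x_{k-1},\qquad \vartheta:=g_k-g_{k-1}+rs,\qquad \eta:=\vartheta+\Big(1+\max\Big\{0,-\frac{\langle s,\vartheta\rangle}{\|s\|^2}\Big\}\Big)s,$$

$$D:=\langle\eta,s\rangle\ge\|s\|^2,\qquad a:=\frac{\|s\|\|\vartheta\|}{D}.$$

The direction of [3] is $d_0:=-g_0$ and, for $k\geq 1$,

$$d_k:=-(c+2a)g_k+\frac{\langle g_k,\vartheta-ts\rangle}{D}\,s+\frac{\langle g_k,s\rangle}{D}\,\vartheta. \tag{2.1}$$

**Lemma 2.1.** [11] *The metric projection $P_\Psi$ onto a nonempty closed convex set $\Psi\subseteq\mathbb{R}^n$ satisfies $\|P_\Psi(x)-z\|\le\|x-z\|$ for all $x\in\mathbb{R}^n$ and $z\in\Psi$.*

---

**Algorithm 1: TDLP** [3]

**Input:** $x_0\in\Psi$; $\sigma,\kappa,c,r,t>0$; $\rho\in(0,1)$; $q\ge1$; $Tol\ge0$. Start with $k=0$.

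**Step 1:** Stop if $\|g_k\|\le Tol$. Otherwise, form $d_k$ as above.

**Step 2:** Let $\alpha_k$ be the first $\alpha$ among $\kappa,\kappa\rho,\kappa\rho^2,\dots$ for which

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2\|F(x_k+\alpha d_k)\|^{1/q}, \tag{2.2}$$

and put $w_k:=x_k+\alpha_kd_k$.

**Step 3:** Stop if $F(w_k)=0$. Otherwise, put

$$\nu_k:=\frac{F(w_k)}{\|F(w_k)\|},\qquad \delta_k:=\langle\nu_k,x_k-w_k\rangle,\qquad x_{k+1}:=P_\Psi(x_k-\delta_k\nu_k).$$

Increase $k$ by one and return to Step 1.

---

We write $\ell_k:=\|x_k-w_k\|=\alpha_k\|d_k\|$. Each of the next two lemmas concerns a single iteration.

**Lemma 2.2.** *Let $F$ be monotone, and let $\gamma:=c/(4c+4+t)$. If $g_k\neq0$ and $d_k$ is defined, then*

$$\|d_k\|\ge\gamma\|g_k\|\qquad\text{and}\qquad-\langle g_k,d_k\rangle\ge\gamma\|g_k\|\|d_k\|. \tag{2.3}$$

*Proof.* The case $k=0$ holds because $\gamma<1$. Let $k\ge1$. Monotonicity gives $\langle s,\vartheta\rangle\ge0$, so $D=\langle s,\vartheta\rangle+\|s\|^2$ and $b:=\langle s,\vartheta\rangle/D\le\min\{a,1\}$.

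Put $u:=g_k/\|g_k\|$. The reflected vector $2\langle u,s\rangle u-s$ has norm $\|s\|$, so its inner product with $\vartheta$ is at most $\|s\|\|\vartheta\|$. In other words,

$$2\langle u,s\rangle\langle u,\vartheta\rangle\le(a+b)D. \tag{2.4}$$

By (2.1) and (2.4),

$$p:=-\frac{\langle g_k,d_k\rangle}{\|g_k\|^2}=c+2a-\frac{2\langle u,s\rangle\langle u,\vartheta\rangle}{D}+\frac{t\langle u,s\rangle^2}{D}\ \ge\ c+a-b.$$

Hence $p\ge c\geq\gamma$ and $c+a\le p+1$. The Cauchy–Schwarz inequality and the triangle inequality in (2.1) now give

$$\gamma\le p\le\frac{\|d_k\|}{\|g_k\|}\le c+4a+t\le4p+4+t\le\Big(4+\frac{4+t}{c}\Big)p=\frac p\gamma.$$

This chain contains both assertions. $\square$

**Lemma 2.3.** *Let $F$ be monotone, let $z$ solve (1.1), and suppose that iteration $k$ produces $x_{k+1}$. Then $\delta_k>0$ and*

$$\sigma^q\ell_k^{\,q+1}\le\delta_k\|g_k\|^{q-1}, \tag{2.5}$$

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\delta_k^2. \tag{2.6}$$

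*Proof.* We have $\ell_k>0$ by (2.3). Put $h:=\langle F(w_k),x_k-w_k\rangle=\delta_k\|F(w_k)\|$. Multiplying (2.2) by $\alpha=\alpha_k$ and then using monotonicity, we obtain

$$0<\sigma\ell_k^2\|F(w_k)\|^{1/q}\le h\le\langle g_k,x_k-w_k\rangle\le\|g_k\|\ell_k.$$

Thus $\delta_k>0$ and

$$\sigma^q\ell_k^{2q}\|F(w_k)\|\le h\cdot h^{q-1}\le\delta_k\|F(w_k)\|\,(\|g_k\|\ell_k)^{q-1}.$$

Cancelling $\|F(w_k)\|\,\ell_k^{q-1}$ gives (2.5).

Since $F(z)=0$, monotonicity gives $\langle\nu_k,w_k-z\rangle\ge0$, that is, $\langle\nu_k,x_k-z\rangle\ge\delta_k$. By Lemma 2.1,

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\delta_k\langle\nu_k,x_k-z\rangle+\delta_k^2\le\|x_k-z\|^2-\delta_k^2.\qquad\square$$

**Remark 2.1.** Under Assumption 2.1, Algorithm 1 is well defined, by induction on $k$. Suppose that $g_k\ne0$ and $d_k$ is defined. As $\alpha\downarrow0$, the left side of (2.2) tends to $-\langle g_k,d_k\rangle>0$ and the right side tends to $0$, so $\alpha_k$ exists. If the algorithm continues, then (2.6) gives $x_{k+1}\ne x_k$, so $d_{k+1}$ is defined.

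**Theorem 2.1.** *Let Assumption 2.1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Then $\{x_k\}$ converges to a solution of (1.1), and $\lim_{k\to\infty}\|F(x_k)\|=0$.*

*Proof.* By (2.6), $\{x_k\}$ is bounded and $\sum_k\delta_k^2<\infty$. By continuity $\{g_k\}$ is bounded, so (2.5) gives $\ell_k\to0$.

Put $v_k:=x_k+\rho^{-1}\alpha_kd_k$, so that $\|v_k-x_k\|=\ell_k/\rho$. If $\alpha_k=\kappa$, then (2.3) gives $\gamma\|g_k\|\le\|d_k\|=\ell_k/\kappa$. Otherwise, $\alpha_k/\rho$ violates (2.2), and (2.3) gives

$$\gamma\|g_k\|\le\frac{\langle F(v_k)-g_k,d_k\rangle-\langle F(v_k),d_k\rangle}{\|d_k\|}\le\|F(v_k)-g_k\|+\frac{\sigma\ell_k}{\rho}\|F(v_k)\|^{1/q}.$$

Therefore, for every $k$,

$$\gamma\|F(x_k)\|\le\frac{\ell_k}{\kappa}+\|F(v_k)-F(x_k)\|+\frac{\sigma\ell_k}{\rho}\|F(v_k)\|^{1/q}. \tag{2.7}$$

Let $x^*\in\Psi$ be the limit of a convergent subsequence of $\{x_k\}$. Along this subsequence $v_k\to x^*$ as well, so the right side of (2.7) tends to $0$. Hence $F(x^*)=0$.

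By (2.6) with $z=x^*$, the sequence $\{\|x_k-x^*\|\}$ is nonincreasing, and it has a subsequence tending to $0$. Thus $x_k\to x^*$ and $F(x_k)\to0$. $\square$

**Remark 2.2.** Lipschitzian functions are continuous, so Theorem 2.1 contains [3, Theorem 2.1]. Monotonicity is not repeated in the statement of that theorem, but it is the standing hypothesis [3, Assumption 2.1] and is used in its proof. Both theorems concern runs that do not stop. A run that stops has found either $x_k\in\Psi$ with $\|F(x_k)\|\le Tol$, or a zero $w_k$ of $F$, whose feasibility the algorithm does not test.

## 3. COMPARISON WITH EARLIER PROOFS

Table 1 lists the intermediate steps of three proofs: the original one, the compactness argument of [8] carried over to TDLP, and the one above.

TABLE 1. Steps used to prove the convergence of TDLP

| Step | Proof in [3] | Compactness argument | Section 2 |
|---|---|---|---|
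| Lipschitz estimates | for the direction, the residuals and the line search | for the direction | none |
| Sequences that must be bounded | $x_k$, $g_k$, $d_k$, $w_k$, $F(w_k)$, $F(v_k)$ | $x_k$, $g_k$, $d_k$, $w_k$, $F(w_k)$ | $x_k$, $g_k$ |
| Use of the rejected step | lower bound on $\ell_k$, then a contradiction | $\alpha_k\to0$ and a limit direction, then a contradiction | inequality (2.7) |
| Subsequences taken of | iterates | iterates and directions | iterates |

Two short computations replace the omitted steps. Inequality (2.4) controls the angle between $d_k$ and $-g_k$, so that an upper bound on $\|d_k\|$ is not needed to treat the rejected step. The cancellation in (2.5) gives $\ell_k\to0$ with no prior information about $w_k$.

Several ingredients are known. Inequality (2.6), the idea of examining the last rejected step, and the passage from one accumulation point to the whole sequence go back to Solodov and Svaiter [1]. Inequality (2.4) is the real form of Buzano's inequality [12], and its proof by reflection is well known. Angle conditions are classical in optimization, and are used for monotone equations in [10]. The bound $h\le\|g_k\|\ell_k$ is a familiar way of bounding trial points. For $q=1$, the cancellation of $\|F(w_k)\|$ is immediate and standard; see, e.g., [9, Lemma 9]. What we have not seen elsewhere is the angle condition (2.3) for TDLP with a constant independent of $F$, the estimate (2.5) for $q>1$, and their use to remove the chain of bounds.

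**Remark 3.1.** The usual bound on $d_k$ is not hidden in our argument: under Assumption 2.1, formula (2.1) need not be bounded on bounded sets. Take $\Psi=\mathbb{R}^2$ and $F(\xi_1,\xi_2)=(\sqrt[3]{\xi_1},\xi_2)$, and evaluate (2.1) at the pair $x_{k-1}=(0,1)$, $x_k=(\varepsilon^3,1+\varepsilon^2)$. As $\varepsilon\downarrow0$,

$$\|s\|\sim\varepsilon^2,\qquad\|\vartheta\|\sim\varepsilon,\qquad D\sim(r+3)\varepsilon^4.$$

Hence $a\to\infty$ and $\|d_k\|/\|g_k\|\ge p\ge c+a-1\to\infty$, while $\|g_k\|\to1$. We do not claim that these pairs occur in a run. They show that the second condition in (1.2) does not follow from formula (2.1) and bounded iterates alone.

## 4. THE CONCLUSION

We derived the convergence theorem for TDLP from two one-step lemmas and a single passage to the limit. The proof needs no Lipschitz constant and no upper bound on the directions or trial points. It shows that, for all admissible parameters, every infinite run converges to a solution whenever $F$ is continuous and monotone on $\mathbb{R}^n$ and has a zero in the closed convex set $\Psi$.
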